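\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{\bfseries Robust Fragmentation of Identical Hegselmann-Krause Agents under Weak Noise: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small bounded noise drives the Hegselmann-Krause (HK) model to consensus, and this has been taken to show that lasting cleavage requires innate differences between agents. We prove that identical agents suffice if the noise contains very rare large shocks. Consider $n\geq\epsilon^{-2}$ agents in $[0,1]$ with confidence bound $\epsilon$. At each step an agent receives a symmetric jitter of amplitude $\delta$ or, with probability $p$, a shock whose outcome is spread over the interval. For $\delta$ and $p$ sufficiently small in terms of $n$ and $\epsilon$, and from every initial state, the long-run mean number of factions has order
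\[
\min\big\{1/\epsilon,\ \max\{1,(np/\delta^2)^{1/3}\}\big\}.
\]
The bounds match up to constants if the jitter takes its extreme values with positive probability, and up to factors $\log n$ otherwise. In the first case, for $np/\delta^2\geq\epsilon^{-3}$, there are of order $1/\epsilon$ factions, each with at least a constant times $\epsilon n$ members, outside a fraction of time that vanishes as $n$ and $np/\delta^2$ grow. This can happen while the shocks carry a vanishing part of the noise variance.
\end{abstract}

\section{Introduction}

Why a community of people who move towards each other's views should remain divided is a question going back to Abelson \cite{Abelson}. The Hegselmann-Krause (HK) model \cite{HK} answers it by bounded confidence: every agent averages the opinions within distance $\epsilon$ of its own, and the group may freeze into several factions.

This answer is sensitive to noise \cite{Mas,KML}. Su, Chen and Hong \cite{SCH} proved that nondegenerate i.i.d.\ zero-mean noise of amplitude at most $\epsilon/2$ merges all factions almost surely. Su, Guo, Chen and Chen \cite{SGCC} then asked which variants of the model keep their fragmentation. They found that heterogeneous prejudices do, while homogeneous prejudiced or stubborn agents do not. They concluded that social cleavage should be attributed to innate differences and not to bounded confidence alone.

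Simulations with a second kind of noise point the other way. Pineda, Toral and Hern\'andez-Garc\'{\i}a \cite{PTH} let agents occasionally jump to a random opinion. For asynchronous updates they observed persistent clusters, and a linear stability analysis predicted about $0.4/\epsilon$ of them. Kurahashi-Nakamura, M\"as and Lorenz \cite{KML} proposed, on the basis of simulations, that random opinion changes can restore the clustering which other perturbations destroy. The available analyses do not decide between the two pictures. Noise exceeding $\epsilon/2$ breaks consensus infinitely often \cite{SCH}, but this says nothing about the typical state. The mean-field studies \cite{GPY,WLEC} estimate how many clusters first emerge from a uniform profile, and the work \cite{DEG} on the $2R$ conjecture concerns the noise-free dynamics. We know of no theorem giving the order of the number of factions which persist among identical HK agents under such noise.

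In this paper both kinds of noise act together: a jitter of amplitude $\delta$ at every step, and a shock with probability $p$. We work in the weak-noise regime, where $\delta$ and $p$ are small in terms of $n$ and $\epsilon$, and $n\geq\epsilon^{-2}$. The outcome is governed by $\lambda=np/\delta^2$. For small $\lambda$ the group is in consensus nearly all the time. For $\lambda\geq1$ the mean number of factions has order $\lambda^{1/3}$, until it saturates at order $1/\epsilon$. These orders are exact if the jitter has an atom at its extreme values, and hold up to factors $\log n$ for any bounded symmetric jitter. We also show that an agent stays close, on average, to the point where its last shock left it. That point plays the part of the prejudice in \cite{SGCC}, although it does not enter the update rule.

The exponent has a simple heuristic explanation. A faction diffuses at a rate inversely proportional to its size (see \cite{GPY}). Factions at spacing $\ell$ have about $n\ell$ members and meet after about $n\ell^3/\delta^2$ steps, while shocks renew the population in $1/p$ steps. The same exponent is classical for coalescing particles with input and constant diffusivity \cite{DbA}. The difficulty for the HK model is that averaging does not conserve the mean opinion. A merger can be biased towards the larger faction, so a succession of mergers might carry all dissenters back to the majority. We exclude this by means of a potential built on pairs of factions.

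Sec.~\ref{Secmodel} gives the model and the main theorems, and Sec.~\ref{Secproof} proves them. Sec.~\ref{Secex} treats two examples and Sec.~\ref{Secconc} concludes. The lemmas are proved in the Appendix.

\section{Fragmentation of the HK model with shocks}\label{Secmodel}

\subsection{Noisy HK model}
Let $\mathcal V=\{1,\ldots,n\}$, $\epsilon\in(0,1)$ and $x(0)\in[0,1]^n$. The neighbors of agent $i$ and their mean opinion are
\begin{equation}\label{avg}
\mathcal N_i(t)=\{j\in\mathcal V:|x_j(t)-x_i(t)|\leq\epsilon\},\qquad
y_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).
\end{equation}
Let $\Pi$ be the projection onto $[0,1]$. Independently for all $i$ and $t$,
\begin{equation}\label{upd}
x_i(t+1)=\begin{cases}
\Pi\big(y_i(t)+\delta\zeta_i(t+1)\big)&\text{with probability }1-p,\\
\text{a sample from }Q(y_i(t),\cdot)&\text{with probability }p.
\end{cases}
\end{equation}
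The second case is a \emph{shock}. We assume throughout:
\begin{itemize}
\item[(A1)] The $\zeta_i(t)$ are i.i.d.\ copies of a symmetric variable $\zeta$ with $\operatorname{ess\,sup}|\zeta|=1$.
\item[(A2)] $Q$ is a probability kernel on $[0,1]$. There are $q<\infty$ and $b<1$ such that each $Q(y,\cdot)$ has a density at most $q$ on $(0,1)$ and mass at most $b$ on $\{0,1\}$.
\end{itemize}
Atoms at the endpoints are allowed so that additive shocks followed by $\Pi$ are covered. Put $\beta=P\{\zeta=1\}$ and
\[
\lambda=\frac{np}{\delta^2},\qquad K=\min\Big\{\frac1\epsilon,\max\{1,\lambda^{1/3}\}\Big\},\qquad
\Lambda=\begin{cases}1,&\beta>0,\\ \log(en),&\beta=0,\end{cases}
\]
with $\lambda=\infty$ if $\delta=0$.

\subsection{Factions}
\begin{defn}
A \emph{faction} at time $t$ is a maximal set of agents with the same value $y_i(t)$. The state $y(t)$ is \emph{settled} if any two factions are more than $\epsilon$ apart. We write $N(t)$ for the number of factions, and $S_k(t)$ for the fraction of agents in the $k$ largest factions (so $S_k=1$ if $k\geq N$). The \emph{anchor} $a_i(t)$ is the landing point of the last shock of agent $i$ up to time $t$, or $x_i(0)$ if there was none. Finally,
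\[
D(t)=\frac1n\sum_{i\in\mathcal V}|y_i(t)-a_i(t)|.
\]
\end{defn}
The unshocked members of a faction have opinions $x_i(t+1)$ within $2\delta$ of each other. Thus $N=1$ corresponds to the $2\delta$-consensus of \cite{SGCC}. For a process $X$ and a horizon $T$ we write
\[
\av X=\frac1T\sum_{t<T}EX(t).
\]

\subsection{The number of robust factions}
\begin{thm}\label{main}
Assume (A1) and (A2). There is $C\geq1$, depending only on $q$ and the law of $\zeta$, with the following property. For every $\epsilon\in(0,1)$ and $n\geq\epsilon^{-2}$ there is $\theta_0>0$ such that, for all $\delta\in[0,\theta_0]$, $p\in(0,\theta_0]$, $x(0)\in[0,1]^n$ and all sufficiently large $T$:
\begin{itemize}
\item[(a)] $\av{I_{\{y\text{ is not settled}\}}}\leq\sqrt p$;
\item[(b)] $\av{I_{\{N\geq2\}}}\leq C\lambda$;
\item[(c)] $\av D\leq C\Lambda/K$, and $\av{(S_k-b)^+}\leq C\sqrt{\Lambda k/K}$ for every $k\geq1$;
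\item[(d)] $\dfrac{(1-b)^2}{C\Lambda}\,K\leq\av N\leq C\Lambda K$.
\end{itemize}
\end{thm}

No relation between $\delta$ and $p$ is imposed, so every $\lambda\in(0,\infty]$ is covered. Conclusion (c) shows that the lower bound in (d) is not due to a few stray agents: any set of far fewer than $K/\Lambda$ factions misses a fraction of the population of nearly $1-b$ or more. In the saturated regime $K=1/\epsilon$ the fragmentation holds with high probability.

\begin{thm}\label{sat}
In the setting of Theorem~\ref{main}, suppose that $\beta>0$ and $\lambda\geq\epsilon^{-3}$. Let $\mathcal G(t)$ be the event that $y(t)$ is settled, $D(t)\leq C\epsilon$, and $S_k(t)\leq b+C\sqrt{k\epsilon}$ for all $k\geq1$. Then $C$ and $\theta_0$ can be chosen so that
\[
\av{I_{\mathcal G}}\geq1-\frac C{\epsilon^2}\Big(\frac1n+\frac1\lambda\Big).
\]
On $\mathcal G(t)$ there are at most $2/\epsilon$ factions, and at least $(1-b)^2/(4C^2\epsilon)$ of them have $(1-b)\epsilon n/4$ or more members each.
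\end{thm}

\section{Proofs of the main theorems}\label{Secproof}

From now on $n$ and $\epsilon$ are fixed, and $\delta,p$ are small in terms of them. Constants $C$ depend only on $q$ and the law of $\zeta$, and may change from line to line. Constants in $O(\cdot)$ may also depend on $n$ and $\epsilon$. By $o(1)$ we mean a quantity whose absolute value tends to zero, uniformly in $x(0)$, when we first take $\limsup_{T\to\infty}$ and then let $(\delta,p)\to0$. The factions of a settled state have positions $u_1<\cdots<u_N$, sizes $m_1,\ldots,m_N$ and \emph{gaps} $u_{j+1}-u_j$.

\subsection{Quiet steps and episodes}
Step $t$ leads from $y(t)$ through $x(t+1)$ to $y(t+1)$. It is \emph{quiet} if $y(t)$ is settled, there is no shock, and no two agents of different factions are neighbors in $x(t+1)$. Then $y(t+1)$ is settled with the same factions, and each faction has made the \emph{free step}
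\begin{equation}\label{free}
u_j\longmapsto\frac1{m_j}\sum_{i\text{ in faction }j}\Pi(u_j+\delta\zeta_i).
\end{equation}
An \emph{episode} begins with a non-quiet step from a settled state and ends at the next settled state.

\begin{lem}\label{lemrun}
A run of consecutive shock-free steps contains at most $\tau=5n^6$ non-quiet steps.
\end{lem}

Hence the expected number of non-quiet steps before $T$ is at most
\begin{equation}\label{nonquiet}
(\tau+1)(npT+1).
\end{equation}

A \emph{merger of size $m$} replaces two adjacent factions of sizes $M\geq m$, at positions $u_H,u_L$ with $|u_H-u_L|\leq2\epsilon$, by one faction at a point $u^*$ between them. Its \emph{defect} is
\[
d=(M+m)|u^*-\bar u|,\qquad \bar u=\frac{Mu_H+mu_L}{M+m}.
\]
If the larger faction did not move, the defect would exceed $\epsilon m$. The next two lemmas improve on this value.

\begin{lem}\label{lemshock}
Add one agent at $z$ to a settled state of $n-1$ agents, and run the noise-free HK dynamics. It settles within $n+1$ steps, and the newcomer ends within $\epsilon$ of $z$. Only the at most two factions within $\epsilon$ of $z$ move. Moreover, one of the following holds.
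\begin{itemize}
\item[(i)] No two of the old factions merge, and faction $j$ moves by at most $2\epsilon/m_j$.
\item[(ii)] Two factions undergo a merger with $d\leq\epsilon m/2+6\epsilon$, and the newcomer joins them.
\end{itemize}
\end{lem}

A \emph{regular shock} is an episode with exactly one shock, in its first step, whose final state has the same factions as the noise-free outcome of Lemma~\ref{lemshock} and differs from it by at most $(n+1)\delta$ in each coordinate. A \emph{regular contact} is a shock-free episode whose initial state has exactly one gap of length at most $\epsilon+10\delta$. Let $M\geq m$ be the sizes of the two factions bounding this gap. The contact is \emph{weak} if $\beta=0$, or if in its first step fewer than $\beta M/2$ members of the larger faction receive the full jitter $\delta$ towards the smaller one. Put $\rho=\beta^2/16$ if $\beta>0$, and $\rho=1/64$ otherwise.

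\begin{lem}\label{lemcontact}
Up to displacements $O(\delta)$, a regular contact is a merger with $d\leq\epsilon m$. If it is not weak, then $d\leq(1-\rho)\epsilon m$. If $\beta>0$, then given such an initial state and given that the first step is shock-free and non-quiet, the condition for weakness has probability at most $e^{-\beta M/8}$.
\end{lem}

All other episodes are \emph{irregular}.

\begin{lem}\label{lemirr}
The expected number of irregular episodes begun before $T$ is $o(1)\,npT$.
\end{lem}

Let $F$ be a function of the factions and the anchors which is $O(1)$, and is $O(1)$-Lipschitz in the positions $u_j$. Write $\mathcal AF$ for its expected change when all factions make a free step. Its increments over quiet steps and episodes telescope. By (\ref{nonquiet}) and Lemma~\ref{lemirr} we obtain the balance equation
\begin{equation}\label{balance}
\frac{\av{\mathcal AF}}{np}+\frac1{npT}\,E\sum_{\text{regular episodes}}\Delta F=o(1).
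\end{equation}
Here, and in the estimates derived from (\ref{balance}), functions of the state are set to zero at unsettled times, and sums are over episodes begun before $T$. An error $O(\delta)$ per episode contributes $o(1)$. This accounts for counting a free step at the start of each episode, and it lets us ignore the displacements $O(\delta)$ in regular episodes.

A regular shock raises $N$ by at most one, and a regular contact lowers it by one. Taking $F=N$ shows that the expected number of episodes is at most $(2+o(1))npT$. Define
\[
\mathcal M=\frac1{npT}E\sum_{\text{regular episodes}}m,\qquad
\mathcal W=\frac1{npT}E\sum_{\text{weak regular contacts}}m,
\]
where $m$ is the size of the merger, and $m=0$ if there is none. We claim that
\begin{equation}\label{weak}
\mathcal W\leq C\Lambda.
\end{equation}
For $\beta>0$ this follows from Lemma~\ref{lemcontact}, since $me^{-\beta M/8}\leq C$. For $\beta=0$ take $F=\sum_jm_j\log m_j$. A merger raises $F$ by at least $m\log2$, removing an agent lowers it by at most $\log(en)$, and adding an agent does not lower it. Hence $\mathcal W\leq\mathcal M\leq C\log(en)$.

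Every merger in a regular episode has $d\leq7\epsilon m$, and therefore
\begin{equation}\label{move}
M|u^*-u_H|\leq2\epsilon m+d\leq9\epsilon m,\qquad m|u^*-u_L|\leq2\epsilon m.
\end{equation}

\subsection{A potential on pairs of factions}
Let $v=\operatorname{Var}(\zeta^+)>0$, $\eta=\rho/300$ and $B=192/(v\eta)$. Let $\kappa\in(0,1/(4B)]$ be a small constant depending only on $\rho$ and $B$, to be fixed in the proof of Lemma~\ref{lemjump}. Put $\ell=1/K$, $\ell_0=\max\{\epsilon,\ell^{3/2}\}$ and
\[
h(u)=\min\Big\{\frac\ell\kappa,\ \frac{\ell_0}\kappa+\kappa\min\{u,1-u\}\Big\},\qquad
\varphi(u)=\int_0^u\frac{dw}{h(w)},\qquad L=\varphi(1).
\]
We measure distances by $r(u,w)=|\varphi(u)-\varphi(w)|$. The length scale $h$ is refined near the endpoints because shocks may have atoms there. For $u\leq w$ define
\[
\Gamma(u,w)=\frac{\cosh\varphi(u)\,\cosh(L-\varphi(w))}{\cosh L},\qquad G(u,w)=\Gamma(u,w)-\eta e^{-Br(u,w)},
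\]
and extend both functions symmetrically. The potential is
\begin{equation}\label{Phi}
\Phi=\sum_{j<k}\min\{m_j,m_k\}\,G(u_j,u_k).
\end{equation}
The term $\Gamma$ makes $\Phi$ decrease in mergers, and the other term makes it decrease under the jitter when factions are crowded. We measure crowding by
\[
\nu(z)=\sum_je^{-r(z,u_j)},\qquad Y=\ell^3\sum_{j,k}\frac{e^{-r(u_j,u_k)/2}}{h(u_j)h(u_k)}.
\]

\begin{lem}\label{lemjump}
In a regular episode, up to an error $O(\delta)$,
\[
\Delta\Phi\leq C\nu(z)+6-\frac\rho8\,m+m\,I_{\{\text{weak contact and }\lambda>1\}}.
\]
Here $z$ is the landing point of the shock and $\nu$ refers to the initial state. The term $C\nu(z)$ is absent for contacts.
\end{lem}

\begin{lem}\label{lemdrift}
In every settled state, $\mathcal A\Phi\leq\delta^2\ell^{-3}(C\sqrt Y-Y)$. If $\lambda\leq1$, then also $\mathcal A\Phi\leq-\kappa^2\delta^2N(N-1)$.
\end{lem}

\begin{lem}\label{lemY}
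In every settled state, $\ell N\leq C\sqrt Y$ and $\int\nu(z)Q(y,dz)\leq C(1+\sqrt Y)$ for all $y\in[0,1]$. If $\ell=\epsilon$, then $Y\leq C$.
\end{lem}

The last lemma says that the anchors are well spread.

\begin{lem}\label{lemanchor}
There are random variables $Z_0(t),Z_1(t)\geq0$ with $EZ_0(t)^2\leq2n$ and $EZ_1(t)\leq K$ for all large $t$, such that for all $k\geq1$ and $\sigma>0$,
\begin{equation}\label{spread}
S_k\leq b+\frac{Z_0+Z_1}n+\frac D\sigma+4qk(2\sigma+\ell).
\end{equation}
\end{lem}

\subsection{Robust fragmentation}
\noindent\emph{Proof of Theorem~\ref{main}:}
Conclusion (a) follows from (\ref{nonquiet}). In particular, unsettled times contribute only $o(1)$ to $\av N$ and $\av D$.

Suppose first that $\lambda\leq1$, so $K=1$. Apply (\ref{balance}) to $\Phi$, using Lemmas~\ref{lemjump} and \ref{lemdrift} and $\nu\leq N$. This gives
\[
\av{N(N-1)}\leq C\lambda(1+\av N).
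\]
It follows that $\av N\leq C$, and then that $\av{N(N-1)}\leq C\lambda$. By (\ref{nonquiet}) the fraction of unsettled times is at most $(\tau+1)(\delta^2\lambda+1/T)\leq\lambda$. This proves (b) and the upper bound in (d). The remaining assertions are trivial for $K=1$.

Now let $\lambda>1$. Then (b) is trivial, and $\lambda\ell^3\geq1$, with equality unless $\ell=\epsilon$. Equation (\ref{balance}) for $\Phi$, Lemmas~\ref{lemjump}--\ref{lemY} and (\ref{weak}) give
\[
\frac\rho8\,\mathcal M+\frac{\av Y}{\lambda\ell^3}\leq C\av{\sqrt Y}+C\Lambda.
\]
Either $\lambda\ell^3=1$, or $\ell=\epsilon$ and $Y\leq C$. In both cases
\begin{equation}\label{key}
\av Y\leq C\Lambda,\qquad\mathcal M\leq C\Lambda,\qquad\av N\leq C\Lambda K,
\end{equation}
where the last bound uses Lemma~\ref{lemY}. This is the upper bound in (d).

Let $\hat a_i$ be the projection of $a_i$ onto $[\ell/2,1-\ell/2]$, and put
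\[
\psi_i=\sqrt{(y_i-\hat a_i)^2+\ell^2},\qquad U=\sum_i\psi_i.
\]
Then $nD\leq2U$. As a function of $u_j$, the sum $U$ has second derivative at most $m_j/\ell$. The free step of faction $j$ has variance at most $\delta^2/m_j$. Its mean $\mu$ is zero unless $u_j$ is within $\delta$ of an endpoint. In that case $\mu$ points inwards, $|\mu|\leq\delta$, and the inward derivative of $U$ is at most $-m_j/4$. The terms containing $\mu$ in Taylor's formula then add up to at most $-m_j|\mu|/4+m_j\mu^2/(2\ell)\leq0$. Therefore
\begin{equation}\label{Udrift}
\mathcal AU\leq\delta^2N/\ell.
\end{equation}
By Lemma~\ref{lemshock}, (\ref{move}) and $\epsilon\leq\ell$,
\begin{equation}\label{Ujump}
\Delta U\leq\begin{cases}-\psi_i+7\ell+11\epsilon m&\text{in a regular shock of agent }i,\\ 11\epsilon m&\text{in a regular contact.}\end{cases}
\end{equation}
In any step, agent $i$ alone is shocked with probability $p(1-p)^{n-1}$, independently of the past. By Lemma~\ref{lemirr}, the terms $-\psi_i$ therefore contribute $-\av U/n+o(1)$ to (\ref{balance}). With (\ref{key}) we get
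\[
\frac{\av U}n\leq7\ell+11\epsilon\mathcal M+\frac{\av N}{\lambda\ell}+o(1)\leq C\Lambda\ell.
\]
This proves the first part of (c).

The second part of (c) is trivial if $k\ell\geq1$. Otherwise take $\sigma=\sqrt{\Lambda\ell/k}$ in (\ref{spread}), and note that $E(Z_0+Z_1)/n\leq3\ell$ for large $t$, because $n\geq K^2$.

Finally, $N\leq k$ implies $S_k=1$. By (c),
\[
\av{I_{\{N\leq k\}}}\leq\frac{C}{1-b}\sqrt{\Lambda k/K}.
\]
This is at most $1/2$ for $k=\lfloor(1-b)^2K/(4C^2\Lambda)\rfloor$. Hence $\av N\geq(k+1)/2$, which is the lower bound in (d). \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{sat}:}
Now $\ell=\epsilon$ and $h\equiv\epsilon/\kappa$. Thus $\nu\leq C$, $Y\leq C$ and $0\leq\Phi\leq Cn$. Put
\[
V=U+C_1\epsilon\Phi+C_2\epsilon N,\qquad f(V)=\big((V-C_3\epsilon n)^+\big)^2,
\]
where $C_1=88/\rho$, and $C_2$ and then $C_3$ are chosen below. We have $U\leq V\leq U+C\epsilon n$. The function $f$ is nondecreasing and satisfies $f(V+a)\leq f(V)+f'(V)a+a^2$ for all real $a$. We estimate the three kinds of increments in (\ref{balance}).

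\emph{Contacts.} By (\ref{Ujump}) and Lemma~\ref{lemjump}, a regular contact has
\[
\Delta V\leq a:=\epsilon\big(6C_1-C_2+C_1mI_{\{\text{weak}\}}\big).
\]
Under the conditioning in Lemma~\ref{lemcontact} we have $Ea\leq0$ for a large constant $C_2$, and $Ea^2\leq C$. By Lemma~\ref{lemirr}, restricting to the episodes that turn out regular costs $o(1)$. So contacts contribute at most $C$ to (\ref{balance}) for $F=f(V)$.

\emph{Shocks.} A regular shock of agent $i$ has $\Delta V\leq-\psi_i+C\epsilon$. So shocks contribute at most $\av{f'(V)(C\epsilon-U/n)}+C$.

\emph{Free steps.} By (\ref{Udrift}) and Lemma~\ref{lemdrift}, $\mathcal AV\leq C\delta^2/\epsilon^2\leq C\epsilon np$. Since $|\partial V/\partial u_j|\leq Cm_j$, changing one $\zeta_i$ changes $V$ by at most $C\delta$. The Efron--Stein inequality gives $\operatorname{Var}(\Delta V)\leq Cn\delta^2$. Taking $a=\Delta V-\mathcal AV+C\epsilon np\geq\Delta V$, we find
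\[
\mathcal Af(V)\leq C\epsilon np\,f'(V)+Cn\delta^2+(C\epsilon np)^2.
\]

Adding the three contributions yields $\av{f'(V)(U/n-C\epsilon)}\leq C(1+n/\lambda)$, with $C$ independent of $C_3$. For large $C_3$ the left side is at least $2\av{f(V)}/n$. Hence
\[
\av{f(V)}\leq Cn^2\Big(\frac1n+\frac1\lambda\Big).
\]
By Markov's inequality and Theorem~\ref{main}(a), the state is settled and $D\leq2(C_3+1)\epsilon$ outside a fraction $C\epsilon^{-2}(1/n+1/\lambda)$ of the time. By Lemma~\ref{lemanchor}, $Z_0,Z_1\leq\epsilon n$ outside a fraction $C/(n\epsilon^2)$ of the time. When all this holds, (\ref{spread}) with $\sigma=\sqrt{\epsilon/k}$ gives $S_k\leq b+C\sqrt{k\epsilon}$ for $k\epsilon\leq1$, and larger $k$ are trivial. This proves the bound on $\av{I_{\mathcal G}}$.

A settled state has at most $2/\epsilon$ factions. Those with fewer than $(1-b)\epsilon n/4$ members contain at most a fraction $(1-b)/2$ of the agents. If $k$ is the number of the others, then $S_k\geq b+(1-b)/2$. On $\mathcal G(t)$ this forces $C\sqrt{k\epsilon}\geq(1-b)/2$. \hfill$\Box$

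\section{Examples}\label{Secex}

\emph{Additive noise.} Let $x_i(t+1)=\Pi(y_i(t)+\xi_i(t+1))$, where $\xi_i(t)$ is $\pm\delta$ with probability $(1-p)/2$ each and is uniform on $[-1,1]$ with probability $p$. This is the basic model of \cite{SCH,SGCC}, with bounded i.i.d.\ zero-mean noise and with no prejudiced or stubborn agents. Here $\beta=q=b=1/2$ and $\Lambda=1$. Fix a small $\epsilon$, take $n\geq\epsilon^{-6}$, and let $\delta$ be sufficiently small.
\begin{itemize}
\item If $p=\delta^2/n^2$, the group is in consensus except for a fraction $C/n$ of the time.
\item If $p=\delta^2/\sqrt n$, it has of order $1/\epsilon$ factions with at least $\epsilon n/8$ members each, except for a fraction $C/(\epsilon^2\sqrt n)$ of the time.
\end{itemize}
In both cases the noise variance is $\delta^2$ up to a relative error of at most $n^{-1/2}$.

\emph{Free will.} Let $Q(y,\cdot)$ be uniform on $[0,1]$, so that $q=1$ and $b=0$. With $\delta=0$ this is the synchronous version of the model with unlimited jumps in \cite{PTH}. The law of $\zeta$ is then irrelevant, and we may take $\beta>0$. For $n\geq\epsilon^{-2}$ and sufficiently small $p$, Theorems~\ref{main} and \ref{sat} confirm the order $1/\epsilon$ predicted there, though not the constant.

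In both examples all agents are shocked at once with probability $p^n$, and the new state then has a density bounded below. So $x(t)$ satisfies Doeblin's condition and has a unique stationary law. The bounds on $N$ and $S_k$ are therefore also bounds under this law, and on almost sure time averages.

\section{Conclusions}\label{Secconc}

Under weak noise, bounded confidence can sustain fragmentation among identical agents. The small bounded noise of \cite{SCH,SGCC} and the random jumps of \cite{PTH} are the two ends, $\lambda=0$ and $\lambda=\infty$, of one scale, and between them the number of factions follows a cube-root law. Since $\lambda$ is proportional to $n$, the same weak noise can unite a small group and divide a large one.

Three questions remain open. The threshold $\theta_0$ depends on $n$, so we do not treat the limit $n\to\infty$ at fixed noise. We have not identified sharp constants. Finally, we do not know whether the factor $\log(en)$ is needed for jitter without an extreme atom, such as uniform jitter.

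\appendix
\section{Appendix}

\noindent\emph{Proof of Lemma~\ref{lemrun}:}
Let $\mathcal E(x)=\sum_{i,j}\min\{|x_i-x_j|^2,\epsilon^2\}$. We use the known inequality \cite{RMF,BBCN}
\[
\mathcal E(x)-\mathcal E(y)\geq4\sum_i|y_i-x_i|^2,
\]
valid whenever $y$ is obtained from $x$ by (\ref{avg}). A quiet step leaves $\mathcal E(y(t))$ unchanged. In any shock-free step the jitter raises $\mathcal E$ by at most $4\epsilon\delta n^2$.

Call step $t$ \emph{active} if $x=x(t+1)$ contains two neighbors more than $\epsilon/2$ apart. For a point $c$ strictly between them, the symmetry of the neighbor relation gives
\[
\sum_{i:\,x_i\leq c}|\mathcal N_i|(y_i-x_i)=\sum_{x_i\leq c<x_j,\ j\in\mathcal N_i}(x_j-x_i)>\frac\epsilon2.
\]
So some agent moves by more than $\epsilon/(2n^2)$, and the averaging lowers $\mathcal E$ by at least $\epsilon^2/n^4$.

In an inactive step the neighbor relation is transitive, so $y(t+1)$ is settled. A shock-free non-quiet step from a settled state is active. Thus a run with $A$ active steps has at most $2A+1$ non-quiet steps, and
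\[
A\epsilon^2/n^4\leq n^2\epsilon^2+4(2A+1)\epsilon\delta n^2.
\]
For $\delta\leq\epsilon/(16n^6)$ this gives $A\leq2n^6$. \hfill$\Box$

\medskip
\noindent\emph{Proof of Lemma~\ref{lemshock}:}
The newcomer and the factions within $\epsilon$ of $z$ remain in their initial convex hull, which is more than $\epsilon$ from every other faction. If there is at most one such faction, (i) holds after one step.

Otherwise the newcomer lies between two factions of sizes $m_1,m_2$, at distances $g_1,g_2\leq\epsilon$ with $g=g_1+g_2>\epsilon$. Put $s=m_1+m_2+1$. While these inequalities hold, faction $j$ moves by $g_j/(m_j+1)$ towards the newcomer, and the newcomer moves to the mean of all $s$ agents. Call this a bridging step. It gives
\[
g'=g-\frac{g_1}{m_1+1}-\frac{g_2}{m_2+1},\qquad g_1'=\frac{m_2}s\Big(g-\frac{g_1}{m_1+1}\Big),
\]
and symmetrically for $g_2'$. In particular,
\begin{equation}\label{bridge}
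\frac g2\leq g'\leq\Big(1-\frac1n\Big)g,\qquad\frac{m_2}sg'\leq g_1'\leq\frac{m_2}sg,\qquad\frac{m_1}sg'\leq g_2'\leq\frac{m_1}sg.
\end{equation}
If one of $g_1,g_2$ exceeds $\epsilon$ after the first step, the other does not. The newcomer then joins the nearer faction in the second step, and (i) holds.

Otherwise (\ref{bridge}) gives $g_1(t+1)\leq(m_2/s)g(t)\leq g_1(t)$ for $t\geq1$, and likewise for $g_2$. Bridging therefore continues until $g\leq\epsilon$. This takes at most $n$ steps, and in the next step all $s$ agents merge at their mean.

Let $m\leq M$ be the two sizes. A bridging step changes the sum of the $s$ opinions by
\[
\pm\frac{m_1m_2}s\Big(\frac{g_1}{m_1+1}-\frac{g_2}{m_2+1}\Big),
\]
which is at most $(mM/s)(g-g')$ in absolute value. The first and the last bridging steps contribute at most $2\epsilon$ each. By (\ref{bridge}), $(M/s)g(1)\leq\epsilon$, so the other bridging steps lower $g$ by at most $\epsilon(m+1)/M$ in total. They contribute at most $\epsilon m(m+1)/s\leq\epsilon(m+1)/2$. Allowing for the displacement of the newcomer, which is at most $\epsilon$, we get $d\leq\epsilon m/2+6\epsilon$. \hfill$\Box$

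\medskip
\noindent\emph{Proof of Lemma~\ref{lemcontact}:}
During three steps no neighbors arise across the other gaps. Rescale so that the larger faction is at $0$ and the smaller at $1$, and apply the averaging matrices of the actual process to these positions. The results differ from the actual rescaled positions by $O(\delta)$. Put $s=M+m$, and let $W_t$ be the sum of the $s$ positions after $t$ steps, so that $W_0=m$.

Call an agent \emph{touched} if it has a neighbor in the other faction in the first step. After that step, touched agents lie in $[1/n,1-1/n]$, so they are neighbors of all $s$ agents in the second step. After the second step everybody lies in $[n^{-2},1-n^{-2}]$. The two factions thus merge by the third step, at $W_2/s$, and $d=\epsilon|W_2-m|+O(\delta)$. Because of the touched agents, the state is not settled before the merger.

In each of the first two steps, a pair of non-neighbors consists of a member of the larger faction at $0$ and a member of the smaller one at $1$. Let $W$ be the current sum and $\mu=W/s$. An agent at $0$ with $k$ non-neighbors moves to
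\[
\frac{W-k}{s-k}\leq\mu-\frac{k(1-\mu)}s.
\]
An agent at $1$ with $k$ non-neighbors moves to
\[
\frac W{s-k}=\mu+\frac ks\cdot\frac W{s-k}\leq\mu+\frac ks.
\]
There are at most $Mm$ such pairs, so the new sum is at most $W+Mm\mu/s\leq5W/4$. Hence $0\leq W_2\leq25m/16$, and $d\leq\epsilon m$.

Suppose the contact is not weak. Then at least $\beta M/2\geq\beta s/4$ members of the larger faction receive the full jitter towards the smaller one. Each of them is a neighbor of every touched member of the smaller faction. So in the first step, a touched member of the smaller faction adds at least $\beta/4$ to the sum of the positions of the larger faction, while an untouched one stays at $1$. This gives $W_1\geq\beta m/4$. In the second step the fully jittered agents move to $W_1/s$. Hence $W_2\geq\beta W_1/4\geq\rho m$, and $d\leq(1-\rho)\epsilon m$.

Finally, orient the jitter of the larger faction towards the smaller one. The occurrence of a contact is an increasing event in these independent variables, and weakness is a decreasing one. By Harris' inequality the two events are negatively correlated. By Chernoff's bound, a binomial variable with mean $\beta M$ is below $\beta M/2$ with probability at most $e^{-\beta M/8}$. \hfill$\Box$

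\medskip
\noindent\emph{Proof of Lemma~\ref{lemirr}:}
Call a class of episodes \emph{negligible} if its expected number is $o(1)npT$. By (\ref{nonquiet}), the expected number of steps that contain two or more shocks, or contain a shock and start from an unsettled state, is $O(p^2T+p)$. The episodes containing such steps are negligible. This completes the proof for $\delta=0$, so let $\delta>0$.

\emph{Step 1: anti-concentration.} Let $X(t)$ be the \emph{free walk} obtained by iterating (\ref{free}) for a faction of size $m\leq n$. We claim that there are numbers $\omega(s,R)$, tending to zero as $s\to\infty$ for each fixed $R$, such that
\begin{equation}\label{anti}
P\{X(t)\in J\}\leq\omega(s,R)
\end{equation}
for all $t\geq s$, $\delta\leq1/(4s)$, starting points, and intervals $J$ of length $R\delta$.

By the Markov property and symmetry we may take $t=s$ and $X(0)\leq1/2$. The endpoint $1$ is then not reached. Measure lengths in units of $\delta$, and let $\Xi$ be the random walk from $0$ with steps $m^{-1}\sum_i\zeta_i$. The increment of $X$ is at least that of $\Xi$, with equality when $X\geq1$. Considering the last time before $s$ at which $X<1$, we obtain $H\leq X(s)\leq H+2$, where
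\[
H=\max\Big\{X(0)+\Xi(s),\ \max_{t\leq s}\big(\Xi(s)-\Xi(t)\big)\Big\}.
\]
The inner maximum has the law of $\max_{t\leq s}\Xi(t)$. By Donsker's theorem, this variable and $\Xi(s)$, divided by $\sqrt s$, converge to continuous laws. The probability that either lies in a given interval of length $R+2$ thus tends to zero, uniformly in the interval. This proves (\ref{anti}).

Give order $0$ to the episodes containing a shock, and order $k$ to the $k$-th shock-free episode after the latest episode of order $0$. By Lemma~\ref{lemrun}, $k\leq\tau$, and at most $\tau$ initial episodes have no order. We prove by induction on $k$ that
\begin{quote}
for every $R$, the episodes of order $k$ which are irregular or end with a gap at most $\epsilon+R\delta$ are negligible.
\end{quote}

\emph{Step 2: order $0$.} It suffices to consider episodes with a single shock, in the first step, landing at $z$. During the noise-free evolution of Lemma~\ref{lemshock}, every difference of two opinions is a linear form in $(u_1,\ldots,u_N,z)$. These forms belong to a finite set depending only on $n$, and the coefficients of each sum to zero. Call the shock \emph{critical} if one of them takes a value within $R'\delta$ of $\pm\epsilon$, where $R'=R+2n+4$.

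If the shock is not critical, induction over the steps shows that the noisy and noise-free evolutions have the same neighbor graphs and stay within $(n+1)\delta$ of each other. After each bridging step the newcomer is, by (\ref{bridge}), at distance between $\epsilon/(2n)$ and $(1-1/n)\epsilon$ from some faction, so neither evolution is settled. The last graph is a disjoint union of cliques. Thus both evolutions settle at the same time with the same factions. The episode is regular, and its final gaps exceed $\epsilon+R\delta$.

By (A2), a landing point in $(0,1)$ makes a form involving $z$ critical with probability $O(R'\delta)$. In the remaining cases the form does not involve $z$, or $z\in\{0,1\}$. A nonzero form always involves some $u_j$. So in these cases one of finitely many nonconstant affine functions of $(u_1,\ldots,u_N)$ must lie within $R'\delta$ of $\pm\epsilon$.

We bound the fraction of times $t$ at which this happens. By (\ref{nonquiet}), the long-run fraction of times with a non-quiet step among the preceding $s$ steps is $O(sp)$. At all other times, $y(t)$ is given by independent free walks started from $y(t-s)$. Conditioning on all these walks but one and using (\ref{anti}), we bound the probability by $O(\omega(s,O(R')))$. The occurrence of a shock is independent of $y(t)$. Letting $(\delta,p)\to0$ and then $s\to\infty$ shows that critical shocks are negligible.

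\emph{Step 3: order $k\geq1$.} By the induction hypothesis we may assume that the preceding episode ended with all gaps above $\epsilon+R_1\delta$, where $R_1$ is arbitrarily large. Run independent free walks from that state, driven by the actual jitter. Let $t_j$ be the first step at which a member of faction $j$ and a member of faction $j+1$ would be neighbors. It depends only on the jitter of these two factions, and $t_j\geq R_1/2-1$. If the next episode is shock-free, it begins at one of the steps $t_j$.

For $j'\neq j$, one of the two walks bounding gap $j'$ is independent of the pair formed by $t_j$ and the other walk. By (\ref{anti}), gap $j'$ lies in $(\epsilon,\epsilon+(R+10)\delta]$ at time $t_j$ with probability at most $\omega(\lfloor R_1/2\rfloor-1,R+10)$. Outside these at most $n^2$ events the episode is a regular contact. It then lasts at most three steps and ends with all gaps above $\epsilon+R\delta$. The expected number of episodes is $O(pT+1)$, so letting $R_1\to\infty$ completes the induction. \hfill$\Box$

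\medskip
We record some elementary bounds for the next three proofs. The function $h$ satisfies $\epsilon/\kappa\leq h\leq1/\kappa$ and $|h'|\leq\kappa$, and hence $h(w)\leq e^{\kappa r(u,w)}h(u)$. Suppose that points $w_k$ lie on one side of $u$, more than $\epsilon$ from $u$ and from each other. Comparison with an integral gives, for $\alpha\geq1/2$,
\begin{equation}\label{sum}
\sum_ke^{-\alpha r(u,w_k)}\leq\frac{h(u)}{(\alpha-\kappa)\epsilon}.
\end{equation}
In particular $\nu(u)\leq6h(u)/\epsilon$. Writing $r=r(u,w)$, we have $e^{-r}/4\leq\Gamma\leq\min\{1,2e^{-r}\}$, and for $u\neq w$,
\begin{equation}\label{kernel}
\frac{e^{-r}}8\leq G\leq2e^{-r},\qquad|\partial_uG|\leq\frac{Ce^{-r}}{h(u)},\qquad|\partial_u^2G|\leq\frac{Ce^{-r}}{h(u)^2}.
\end{equation}
Here $C$ depends on $B$ but not on $\kappa$. Since $\varphi'$ is Lipschitz, the second derivative exists almost everywhere, which suffices for Taylor's formula.

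\medskip
\noindent\emph{Proof of Lemma~\ref{lemjump}:}
Consider first a merger with $d\leq7\epsilon m$. Until $\kappa$ is fixed below, constants $C$ do not depend on $\kappa$. Let $J$ be the interval between $u_H$ and $u_L$. Its $r$-length is at most $2\kappa$. Put $\Gamma_0=\Gamma(u_H,u_L)\in[1/5,1]$. The term of the merging pair disappears from $\Phi$, and it is at least $m(\Gamma_0-\eta)$.

For another faction $k$ put $G_k(u)=G(u,u_k)$. Its terms in $\Phi$ change by $F_k(m_k)$, where
\[
F_k(\mu)=\min\{M+m,\mu\}G_k(u^*)-\min\{M,\mu\}G_k(u_H)-\min\{m,\mu\}G_k(u_L).
\]
This function is piecewise linear with breakpoints $m$, $M$ and $M+m$. It vanishes at $0$ and is constant beyond $M+m$. For small $\kappa$, (\ref{kernel}) shows that $G_k$ varies on $J$ by a factor at most $2$, so $F_k(m)\leq0$. By (\ref{move}) and (\ref{kernel}),
\[
F_k(M)\leq9\epsilon m\sup_J|G_k'|-mG_k(u_L)\leq(C\kappa-1)mG_k(u_L)\leq0.
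\]
Hence $F_k(m_k)\leq F_k(M+m)^+$, and Taylor's formula at $\bar u$ gives
\begin{equation}\label{third}
F_k(m_k)\leq(M+m)\big(G_k(u^*)-G_k(\bar u)\big)^++2m\epsilon^2\sup_J|G_k''|.
\end{equation}
By (\ref{sum}) and (\ref{kernel}), the last terms sum over $k$ to at most $Cm\epsilon/h(u_H)\leq C\kappa m$.

By symmetry assume $u^*\geq\bar u$, and let $u\in J$. For factions to the left of $J$ we have $\partial_u\Gamma\leq0$. By (\ref{sum}) their derivatives $G_k'(u)^+$ sum to at most $\eta B/((B-\kappa)\epsilon)\leq2\eta/\epsilon$. For factions to the right of $J$ we have $G_k'(u)\leq\Gamma(u,u_k)\tanh(L)/h(u)$. Since $\Gamma(u,w)$ decreases in $w\geq u$,
\begin{align*}
\sum_{k\text{ to the right}}\Gamma(u,u_k)&\leq\frac1\epsilon\int_u^1\Gamma(u,w)\,dw\\
&\leq\frac{h(u)}\epsilon\Big(\int_u^1\Gamma(u,w)\,d\varphi(w)+\int_0^\infty2e^{-r}(e^{\kappa r}-1)\,dr\Big)\\
&\leq\frac{h(u)}\epsilon\big(\Gamma(u,u)+4\kappa\big).
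\end{align*}
Also $\Gamma(u,u)\leq\Gamma_0+C\kappa$. Thus $\sum_kG_k'(u)^+\leq(\Gamma_0\tanh L+2\eta+C\kappa)/\epsilon$ on $J$. Integrating from $\bar u$ to $u^*$ and using (\ref{third}), we obtain
\[
\Delta\Phi\leq\Gamma_0\Big(\frac d\epsilon\tanh L-m\Big)+(15\eta+C\kappa)m.
\]
Now fix $\kappa$ so small that the preceding requirements hold and $C\kappa\leq\rho/40$ here. The last term is then at most $3\rho m/40$. There are three cases.
\begin{itemize}
\item If $d\leq(1-\rho)\epsilon m+6\epsilon$, then $\Delta\Phi\leq6-\rho m/5+3\rho m/40=6-\rho m/8$. This covers shocks, and contacts that are not weak.
\item If $\lambda\leq1$, then $h\equiv1/\kappa$ and $L=\kappa$. So $(d/\epsilon)\tanh L\leq7\kappa m\leq m/2$, and the same bound holds.
\item For a weak contact, $d\leq\epsilon m$ gives $\Delta\Phi\leq3\rho m/40\leq m-\rho m/8$.
\end{itemize}

A regular shock consists of removing the shocked agent, then moving or merging factions as in Lemma~\ref{lemshock}, and then adding the agent within $\epsilon$ of $z$. The removal raises neither $\Phi$ nor $\nu$. By (\ref{kernel}), moving a faction near $z$ by $2\epsilon/m_j$ raises $\Phi$ by at most $C\nu(z)$, and so does adding the agent. \hfill$\Box$

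\medskip
\noindent\emph{Proof of Lemma~\ref{lemY}:}
For $c=0,\ldots,\lfloor L\rfloor$, let $n_c$ be the number of factions with $\varphi(u_j)\in[c,c+1)$, and let $h_c=h(\varphi^{-1}(c))$. Keeping only pairs in the same cell gives
\[
\sum_c\frac{n_c^2}{h_c^2}\leq\frac{CY}{\ell^3}.
\]
We have $L\leq\kappa/\ell+(2/\kappa)\log(\ell/\ell_0)\leq C/\ell$. From either end, $h_c$ grows geometrically from order $\ell_0\geq\ell^{3/2}$ until it reaches $\ell/\kappa$. Hence
\[
\sum_ch_c^2\leq C\ell,\qquad\sum_ch_c^{-2}\leq C\ell^{-3},\qquad\sum_ce^{-2c}h_c^2\leq C\ell_0^2.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{CS}
\ell N\leq C\sqrt Y,\qquad\ell^3\sum_j\frac1{h(u_j)^2}\leq C\sqrt Y,\qquad\nu(0)\leq C\ell_0\ell^{-3/2}\sqrt Y.
\end{equation}
Also $\nu(0)\leq6h(0)/\epsilon\leq C\ell_0/\epsilon$. Since $\ell_0$ equals $\epsilon$ or $\ell^{3/2}$, we get $\nu(0)\leq C(1+\sqrt Y)$, and by symmetry the same holds for $\nu(1)$. Moreover, $\int_0^1\nu(z)\,dz\leq2N\max h\leq C\sqrt Y$. With (A2) this bounds $\int\nu\,dQ$.

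If $\ell=\epsilon$, then $h\equiv\epsilon/\kappa$, and (\ref{sum}) gives $Y\leq C\epsilon N\leq C$. \hfill$\Box$

\medskip
\noindent\emph{Proof of Lemma~\ref{lemdrift}:}
Write $h_j=h(u_j)$ and $r_{jk}=r(u_j,u_k)$. In the coordinate $s=\varphi(u)$ we have $\Gamma_{ss}=\Gamma$ and $|\Gamma_s|\leq\Gamma$. Therefore
\[
\partial_u^2G=\frac{G_{ss}-h'G_s}{h^2}\leq\frac1{h^2}\Big(3e^{-r}-\frac{\eta B^2}2e^{-Br}\Big).
\]
The free steps of different factions are independent, so we perform them one at a time. All positions stay within $\delta$ of their initial values. For small $\delta$, the second derivative of $\Phi$ in $u_j$ is therefore always at most
\[
H_j=\sum_{k\neq j}\frac{\min\{m_j,m_k\}}{h_j^2}\Big(4e^{-r_{jk}}-\frac{\eta B^2}4e^{-Br_{jk}}\Big).
\]
Let $\mu_j$ and $v_j$ be the mean and the variance of the step of faction $j$. This step changes $\Phi$ in expectation by at most $\mu_j\partial_j\Phi+H_j(\mu_j^2+v_j)/2$.

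The mean vanishes unless $u_j$ is within $\delta$ of an endpoint, say of $0$. Then $0\leq\mu_j\leq\delta$, and all other factions lie to the right. In this case $\Gamma_s=O(\delta)$, because $\sinh0=0$. The other term of $G_s$ is $-\eta Be^{-Br}$, with $r\leq\kappa/\epsilon$. For small $\delta$ it dominates, and $\mu_j\partial_j\Phi+H_j\mu_j^2/2\leq0$.

Next, $v\delta^2\leq m_jv_j\leq\delta^2$. Indeed, for $a\geq0$ the variable $\max\{\zeta,-a\}$ is a $1$-Lipschitz function of $\zeta$, and $\zeta^+$ is a $1$-Lipschitz function of it. In $\sum_jH_jv_j/2$ we keep the negative term of each pair only for its smaller faction. Using $h_k/h_j\leq e^{\kappa r_{jk}}$ and $v\eta B^2/16=12B$, we get
\begin{equation}\label{drift}
\mathcal A\Phi\leq\delta^2\sum_{j\neq k}\frac{2e^{-r_{jk}/2}-12Be^{-2Br_{jk}}}{h_jh_k},
\end{equation}
where the sum is over ordered pairs. If $\lambda\leq1$, then $h\equiv1/\kappa$ and $r_{jk}\leq\kappa\leq1/(4B)$. Each numerator is then at most $-1$, which proves the second assertion.

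In general put $\Sigma_\alpha=\sum_{j,k}e^{-\alpha r_{jk}}/(h_jh_k)$, including the diagonal. The Fourier transform of $e^{-\alpha|s|}$ is $2\alpha/(\alpha^2+\xi^2)$, and $\alpha$ times this transform increases with $\alpha$. Hence $\alpha\Sigma_\alpha$ is nondecreasing in $\alpha$, and $\Sigma_{1/2}\leq4B\Sigma_{2B}$. So (\ref{drift}) gives
\[
\mathcal A\Phi\leq\delta^2\Big(-\Sigma_{1/2}+12B\sum_jh_j^{-2}\Big).
\]
Since $Y=\ell^3\Sigma_{1/2}$, the first assertion follows from (\ref{CS}). \hfill$\Box$

\medskip
\noindent\emph{Proof of Lemma~\ref{lemanchor}:}
Fix $t$, and condition on which agents are shocked at which steps. List the agents shocked by time $t$ in the order of their last shocks, breaking ties by index. Given the past, each of their anchors has a law of the form $Q(y,\cdot)$.

Divide $(0,1)$ into $\lceil K\rceil$ equal intervals $J$, whose length lies in $[\ell/2,\ell]$. Let $c_J$ be the number of listed anchors in $J$. By (A2), $c_J\leq qn\ell+X_J$, where $X_J$ is a sum of martingale differences with $EX_J^2\leq qn\ell$. Put $Z_1=\sum_J(c_J-2qn\ell)^+$. Since $(x-a)^+\leq x^2/(4a)$ for $a>0$, we get $EZ_1\leq\lceil K\rceil/4\leq K$.

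Similarly, the number of listed anchors at the endpoints is at most $bn+X$ with $EX^2\leq n/4$. Let $Z_0$ be $X^+$ plus the number of agents not yet shocked. Then $EZ_0^2\leq n/2+2n^2(1-p)^t\leq2n$ for large $t$.

At most $nD/\sigma$ agents are farther than $\sigma$ from their anchors. Apart from at most $bn+Z_0$ further agents, every member of the $k$ largest factions therefore has a listed anchor in $(0,1)$ within $\sigma$ of one of $k$ points. Such anchors lie in at most $k(4\sigma/\ell+2)$ of the intervals $J$. These intervals contain at most $2qn\ell\,k(4\sigma/\ell+2)+Z_1$ listed anchors, which proves (\ref{spread}). \hfill$\Box$

\end{document}
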